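# Pointwise bounds for forced Lurye systems with finite gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic multipliers bound the energy and the power of the response of a Lurye system. We ask whether they also bound the response at each instant. Suppose the impulse response of the plant is an integrable function plus absolutely summable impulses, and the nonlinearity is memoryless and linearly bounded. We show that the loop has finite $\mathcal L_2$ gain if and only if the magnitude of its response is dominated by the output of a fixed stable positive linear filter driven by the magnitude of its input. No continuity, incremental stability or decay rate is assumed. For well-posed loops, O'Shea–Zames–Falb multipliers therefore guarantee finite $\mathcal L_p$ gain for all $1\le p\le\infty$, which proves a conjecture of Heath, Das and Carrasco. For well-posed loops with time-invariant or periodic nonlinearities, we show that the power gain equals the $\mathcal L_2$ gain. For time-invariant slope-restricted nonlinearities, we obtain multiplier bounds for inputs with no steady state. In particular, if the impulse response has a finite first moment, an Altshuller multiplier bounds the period-to-period change of the output by that of the input.

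## I. Introduction

The O'Shea–Zames–Falb (OZF) multipliers [12], [20] certify finite $\mathcal L_2$ gain for Lurye systems with monotone nonlinearities. They do not certify finite incremental gain [5], [8], so their consequences for persistent inputs require separate study. Heath, Das and Carrasco [6] show that the multipliers bound the power of the response. Power may be measured about a constant steady state or, using Altshuller's multipliers [1], about a periodic one. Their simulations also indicate that a loop with an OZF multiplier can respond chaotically to periodic forcing.

These bounds concern averages over all time. For the plants considered in [6], even the claim that an input in $\mathcal L_2\cap\mathcal L_\infty$ gives a bounded output is left open [6, Conjecture 2a].

We ask for more. A stable linear loop has an impulse response, whose absolute value limits the influence of each past input on the present output. *Does a nonlinear loop with finite gain have anything comparable?* Specifically, is there a finite nonnegative measure $\kappa$ such that every input $r$ and response $u$ satisfy

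$$|u(t)|\le\int_{[0,\infty)}|r(t-\tau)|\,d\kappa(\tau)\quad\text{for almost every }t\,?\tag{1}$$

Theorem 2 shows that there is, for every plant in the class of [6] and every linearly bounded memoryless nonlinearity. We then return to the three classes of signal studied in [6], assuming well-posedness.

- **Power signals.** For time-invariant or periodic nonlinearities, finite power gain is also equivalent to (1), and the power gain equals the $\mathcal L_2$ gain.
- **Bias signals.** For time-invariant slope-restricted nonlinearities, an OZF multiplier that does not exploit oddness bounds the distance to the steady state of the *current* input value.
- **Periodic signals.** For the same nonlinearities, and plants with a finite first moment, an Altshuller multiplier gives (1) with $u$ and $r$ replaced by $u(t)-u(t-T)$ and $r(t)-r(t-T)$. The input need not be periodic.

The usual passage from $\mathcal L_2$ to $\mathcal L_\infty$ uses exponential weighting [3], [19] or other decay conditions on the plant [13]. Recent work obtains exponential convergence from integral quadratic constraints [2], [16], and exponential input-to-state stability from OZF multipliers for finite-dimensional plants [4]. Slowly varying inputs have a classical state-space theory [7]. Theorem 2 uses neither a state nor a rate of decay.

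For linear time-invariant loops, (1) is a form of Wiener's lemma. This extends to linear convolution-dominated operators [9], [15], and under localisation hypotheses their $\mathcal L_p$ stability is independent of $p$ [14]. One can write our nonlinearity as a time-varying gain along a solution, but dynamic multipliers do not bound the gain of the resulting linear loop. The closest nonlinear result we know is Sun's Wiener lemma [17]. It concerns sequence spaces, and requires strict incremental monotonicity and a continuous gradient in a norm-controlled algebra.

Our proof borrows localisation by slowly varying weights from Sjöstrand [15]. Such weights do not commute with a nonlinearity, but indicator functions do. We therefore average over the level sets of the weight, as in Namioka's argument for amenability [10]. A decomposition of Calderón–Zygmund type then gives a bound that is linear in $|r|$.

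## II. Preliminaries

### A. Signals and linear operators

Signals are real, locally integrable, and zero for $t<0$. Auxiliary functions and periodic reference solutions are defined on all of $\mathbb R$. We take Borel representatives, and inequalities between functions hold almost everywhere. Convolution with a finite nonnegative measure preserves such inequalities.

Write $f_H$ for the truncation of $f$ to $[0,H]$, and $\mathcal L_{pe}$ for the signals whose truncations all lie in $\mathcal L_p$. The space $\mathcal P$ consists of the signals in $\mathcal L_{2e}$ with

$$\|f\|_P=\limsup_{H\to\infty}H^{-1/2}\|f_H\|_2<\infty .$$

**Definition 1.** Let $\mathcal S$ be the class of measures on $[0,\infty)$ of the form

$$g=\sum_i c_i\delta_{t_i}+g_a(t)\,dt,\qquad \sum_i|c_i|+\int|g_a|<\infty .$$

Let $\mathcal S_+$ be its nonnegative members. We write $|g|$ for the variation measure of $g$, $\|g\|$ for the mass of $|g|$, and $G$ for the Laplace transform of $g$.

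This is the plant class of [6]. The delays $t_i$ may be infinite in number and incommensurate.

We will use the following fact. Suppose $\theta$ is a nonnegative measure on $\mathbb R$ with $\|\theta\|<1$, and $a,b\ge0$ are functions with $a$ bounded. Then iteration gives

$$a\le b+\theta*a\quad\Longrightarrow\quad a\le\Big(\sum_{n\ge0}\theta^{*n}\Big)*b.\tag{2}$$

### B. Memoryless operators

**Definition 2.** For $C>0$, let $\Phi_C$ be the class of operators $(\phi(u))(t)=N(t,u(t))$ that preserve measurability and satisfy $|N(t,x)|\le C|x|$.

We say $\phi$ is *time-invariant* if $N(t,x)=Q(x)$, and *$T$-periodic* if $N(t+T,x)=N(t,x)$. It is *slope-restricted on $[0,k]$* if the difference quotients of $N(t,\cdot)$ lie in $[0,k]$.

Since $N(t,0)=0$, every measurable set $E$ satisfies

$$\phi(1_Eu)=1_E\,\phi(u).\tag{3}$$

### C. Lurye systems

A Lurye system with $g\in\mathcal S$ and $\phi\in\Phi_C$ is given by

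$$y=\phi(u),\qquad F(u):=u+g*y=r.\tag{4}$$

In the notation of [6], $u=u_2$, $y=y_2$ and $r=r_2+g*r_1$. Every signal $u$ is a solution for the input $F(u)$. The system is *well-posed* if $F$ is a bijection of $\mathcal L_{2e}$ with causal inverse.

**Definition 3.** The system has *$\mathcal L_p$ gain at most $\gamma$* if $\|u_H\|_p\le\gamma\|r_H\|_p$ for every solution $u\in\mathcal L_{pe}$ and every $H>0$. A measure $\kappa\in\mathcal S_+$ is a *majorant* if every solution satisfies $|u|\le\kappa*|r|$.

For a well-posed system, causality makes finite $\mathcal L_2$ gain equivalent to finite-gain stability in the sense of [6]. A majorant also gives $|y|\le C\kappa*|r|$.

### D. Multiplier theory

Consider convolution operators $M$ with kernel $\delta_0-\xi$. Here $\xi$ consists of an integrable function on $\mathbb R$ and impulses away from zero, and $\|\xi\|<1$. These operators form the class $\mathcal M_{\rm odd}$. Those with $\xi\ge0$ are the OZF multipliers $\mathcal M$. Those in $\mathcal M$ with $\xi$ carried by $T\mathbb Z$ are the Altshuller multipliers $\mathcal A_T$.

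We call $M$ *suitable for $1/k+G$*, with margin $\varepsilon>0$, if

$$\operatorname{Re}\{M(j\omega)(1/k+G(j\omega))\}\ge\varepsilon\quad\text{for all }\omega\in\mathbb R.$$

**Theorem 1** ([3], [20]; [6, Theorems 1 and 6]). *Consider a well-posed Lurye system with $\phi\in\Phi_C$ slope-restricted on $[0,k]$, where $k=\infty$ means that $\phi$ is monotone. Suppose $M$ is suitable for $1/k+G$ and one of the following holds:*

1. *$\phi$ is time-invariant and $M\in\mathcal M$;*
2. *$\phi$ is time-invariant and odd, and $M\in\mathcal M_{\rm odd}$;*
3. *$\phi$ is $T$-periodic and $M\in\mathcal A_T$.*

*Then the system has finite $\mathcal L_2$ gain.*

The gain is uniform in $\phi$. Indeed, the underlying inequality $\langle M(u-y/k),y\rangle\ge0$ gives $\varepsilon\|y\|_2^2\le\langle Mr,y\rangle\le2\|r\|_2\|y\|_2$. Hence we may take

$$\gamma=1+2\|g\|/\varepsilon.\tag{5}$$

## III. Pointwise analysis

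### A. Localisation

Suppose the $\mathcal L_p$ gain is at most $\gamma$, where $1<p<\infty$. Choose $L\ge1$ and a splitting

$$g=g_1+g_2+g_3,\qquad \gamma C\|g_3\|\le\tfrac14 .\tag{6}$$

Here $g_1$ consists of finitely many of the impulses, located at $t_1,\dots,t_d\in[0,L]$, and $g_2$ is the restriction of $g_a$ to $\{t\le L:|g_a(t)|\le L\}$. Next choose $\sigma>0$ so small that

$$\alpha:=(e^{p\sigma L}-1)^{1/p}\quad\text{satisfies}\quad\gamma C\alpha\|g\|\le\tfrac14 .\tag{7}$$

Put $\Theta=\sum_{n\ge0}(2\gamma C|g_3|)^{*n}$, so that $\|\Theta\|\le2$. For a nonnegative function or measure $W$, write

$$[f]_W=(W*|f|^p)^{1/p}.$$

Fix a horizon $H$. Call $(u,y,r)$ a *test triple* if $u$ is bounded and supported in $[0,H]$, $y=\phi(u)$ and $r=(F(u))_H$.

**Lemma 1.** *Let $(g',g'')$ be either $(g_1+g_2,0)$ or $(g_1,g_2)$. Let $W\ge0$ be a bounded integrable function with*

$$|W(x-\tau)-W(x)|\le\alpha^pW(x)\quad\text{for all }x\in\mathbb R,\ \tau\in\operatorname{supp}g'.\tag{8}$$

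*Let $\ell(\lambda)$ be the Lebesgue measure of $\{W>\lambda\}$. Then every test triple satisfies*

$$[u]_W\le2\gamma\,\Theta*\big([r]_W+[g''*y]_W\big)+4\gamma R_W,\tag{9}$$

*where*

$$R_W=\|g''\|_p\|y\|_\infty\Big(\int_0^\infty\min(H,\ell(\lambda))^p\,d\lambda\Big)^{1/p}.$$

*Proof.* Fix $t$ and put $E_\lambda=\{x:W(t-x)>\lambda\}$. Apply the gain bound to $1_{E_\lambda}u$. By (3),

$$\|1_{E_\lambda}u\|_p\le\gamma\big\|1_{E_\lambda}r+g*(1_{E_\lambda}y)-1_{E_\lambda}(g*y)\big\|_p .\tag{10}$$

Take the $\mathcal L_p$ norm of both sides over $\lambda\in(0,\infty)$. For any $f$,

$$\int_0^\infty\|1_{E_\lambda}f\|_p^p\,d\lambda=[f]_W(t)^p .$$

We estimate the commutator in (10) separately for $g''$, $g'$ and $g_3$.

Young's inequality gives $\|g''*(1_{E_\lambda}y)\|_p\le\|g''\|_p\|y\|_\infty\min(H,\ell(\lambda))$. Hence $g''$ contributes at most $R_W+[g''*y]_W(t)$.

For $\tilde g=g'$ or $\tilde g=g_3$, the commutator at $x$ is

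$$\int\big(1_{E_\lambda}(x-\tau)-1_{E_\lambda}(x)\big)\,y(x-\tau)\,d\tilde g(\tau).$$

We have $\int_0^\infty|1_{a>\lambda}-1_{b>\lambda}|^p\,d\lambda=|a-b|$ for $a,b\ge0$. By Minkowski's inequality, the norm of the commutator in $(x,\lambda)$ is therefore at most

$$\int\Big(\int|W(t-x)-W(t-x-\tau)|\,|y(x)|^p\,dx\Big)^{1/p}d|\tilde g|(\tau).$$

For $g'$ this is at most $\alpha\|g\|[y]_W(t)$, by (8). For $g_3$ it is at most $\|g_3\|[y]_W(t)+(|g_3|*[y]_W)(t)$.

Using $|y|\le C|u|$, (6) and (7), we obtain

$$[u]_W\le\gamma[r]_W+\gamma[g''*y]_W+\gamma R_W+\tfrac12[u]_W+\gamma C|g_3|*[u]_W .$$

Since $[u]_W$ is bounded, (2) gives (9). ∎

We apply the lemma with two weights. One varies slowly on the line, and the other concentrates on the group generated by the delays. Define

$$w(t)=e^{-\sigma|t|},\qquad \nu_q=\sum_{n\in\mathbb Z^d}e^{-q\sigma|n|_1}\,\delta_{n_1t_1+\dots+n_dt_d},$$

with $\nu_q=\delta_0$ if $d=0$. Put $\mu=2\gamma(1+CLe^{\sigma L})\,\Theta*\nu_1$.

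**Lemma 2.** *Every test triple satisfies*

$$[u]_{w^p}\le2\gamma\,\Theta*[r]_{w^p},\tag{11}$$

$$|u|\le\mu*|r|+\mu*w*|u| .\tag{12}$$

*Proof.* The weight $w^p$ satisfies (8) for all $\tau\in[0,L]$. Lemma 1 with $g''=0$ gives (11).

For (12), let $\chi_m=m1_{[0,1/m]}$ and $W_m=\nu_p*\chi_m$. Translation by $t_i$ shifts one index in $\nu_p$, which changes each coefficient by a factor between $e^{-p\sigma}$ and $e^{p\sigma}$. Since $L\ge1$, the weight $W_m$ satisfies (8) with $g'=g_1$.

Let $\ell_m(\lambda)$ be the measure of $\{W_m>\lambda\}$. Markov's inequality gives $\ell_m(\lambda)\le\|\nu_p\|/\lambda$. If removing $J$ terms from $\nu_p$ leaves mass $\zeta$, then also $\ell_m(\lambda)\le J/m+\zeta/\lambda$. Hence $\ell_m(\lambda)\to0$ for each $\lambda>0$. As $p>1$, dominated convergence gives $R_{W_m}\to0$.

If $f$ is bounded with compact support, then

$$[f]_{W_m}^p=\chi_m*\nu_p*|f|^p\to[f]_{\nu_p}^p\quad\text{in }\mathcal L_1(\mathbb R).$$

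Since $|a-b|^p\le|a^p-b^p|$ for $a,b\ge0$, it follows that $[f]_{W_m}\to[f]_{\nu_p}$ in $\mathcal L_p(\mathbb R)$. Convolution with $\Theta$ is continuous on that space. Passing to an almost everywhere convergent subsequence in (9) gives

$$|u|\le[u]_{\nu_p}\le2\gamma\,\Theta*\big([r]_{\nu_p}+[g_2*y]_{\nu_p}\big).$$

The $\ell_p$ norm of a sequence is at most its $\ell_1$ norm, so $[f]_{\nu_p}\le\nu_1*|f|$. Finally $|g_2|\le Le^{\sigma L}w$. This proves (12). ∎

### B. Existence of a majorant

Neither estimate suffices alone. The last term of (12) need not be small, while (11) involves the $p$th power of the input. We combine them by removing the peaks of $u$.

**Theorem 2.** *For a Lurye system with $g\in\mathcal S$ and $\phi\in\Phi_C$, the following are equivalent:*

*(a) the $\mathcal L_p$ gain is finite for some $p\in(1,\infty)$;*

*(b) there is a majorant $\kappa\in\mathcal S_+$;*

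*(c) the $\mathcal L_p$ gain is finite for every $p\in[1,\infty]$.*

*If (a) holds with gain at most $\gamma$, then $\kappa$ can be chosen to depend only on $g$, $C$, $p$ and $\gamma$. This $\kappa$ has each of the following properties whenever $|g|$ has it:*

1. *mass $O(t^{-\beta})$ on $(t,\infty)$, for a given $\beta>0$;*
2. *a finite moment of a given order $\beta>0$;*
3. *a finite exponential moment of some positive rate.*

*Proof.* Young's inequality and causality show that (b) implies (c), with every gain at most $\|\kappa\|$. Clearly (c) implies (a). Assume (a).

*Step 1: removing the peaks.* For a test triple $(u,y,r)$, put

$$f=\mu*|r|,\qquad z=\mu*w*|u|,\qquad v=u\,1_{\{|u|\le2z\}} .$$

Where $|u|>2z$, (12) gives $|u|\le f+|u|/2$. Thus

$$|v|\le2z,\qquad|u-v|\le2f .$$

Let $\rho=(F(v))_H$ and $\Lambda=\delta_0+C|g|$. By (3), $|\phi(u)-\phi(v)|\le C|u-v|$. So we have two bounds on $\rho$:

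$$|\rho|\le A:=|r|+2\Lambda*f,\qquad|\rho|\le B:=2\Lambda*z .$$

The function $B$ is the convolution of $w$ with a nonnegative function. Since $w(t-x)w(x-x')\le w(t-x')$, it satisfies $w(t-x)B(x)\le B(t)$. Therefore

$$[\rho]_{w^p}(t)^p\le\int w(t-x)A(x)\big(w(t-x)B(x)\big)^{p-1}dx\le(w*A)(t)\,B(t)^{p-1}.$$

For any $\eta>0$, the weighted arithmetic–geometric mean inequality now gives

$$[\rho]_{w^p}\le\eta B+\eta^{1-p}\,w*A.\tag{13}$$

*Step 2: closing the estimate.* We have $w\le e^\sigma w*\chi_1$, and Hölder's inequality gives $\chi_1*|v|\le e^\sigma[v]_{w^p}$. Apply (11) to the test triple $(v,\phi(v),\rho)$ to obtain

$$\mu*w*|v|\le\Xi*[\rho]_{w^p},\qquad\Xi:=2\gamma e^{2\sigma}\mu*w*\Theta .$$

Together with $|u|\le|v|+2f$ and (13), this yields

$$z\le K*|r|+2\eta\,\Xi*\Lambda*z,$$

where

$$K=2\mu*w*\mu+\eta^{1-p}\,\Xi*w*(\delta_0+2\Lambda*\mu).$$

Choose $\eta=1/(4\|\Xi\|\|\Lambda\|)$. Since $z$ is bounded, (2) and (12) give

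$$|u|\le\kappa_0*|r|,\qquad\kappa_0=\mu+K*\sum_{n\ge0}(2\eta\,\Xi*\Lambda)^{*n}.\tag{14}$$

The measure $\kappa_0$ on $\mathbb R$ is finite, nonnegative, and independent of $H$ and $\phi$. It has no singular continuous part, because that property is preserved by convolutions and norm-convergent sums.

*Step 3: general solutions and causality.* Let $u$ be any solution of (4). Apply (14) to the test triples generated by $u_H1_{\{|u|\le n\}}$. By (3), their inputs converge to $r_H$ in $\mathcal L_1$. Hence $|u_H|\le\kappa_0*|r_H|$.

For almost every $t$, this holds with a finite right-hand side for all rational $H>t$. Let $H\downarrow t$. Dominated convergence gives (1), with $\kappa$ the restriction of $\kappa_0$ to $[0,\infty)$.

*Step 4: decay.* Interpret the three properties for measures on $\mathbb R$ in terms of $|\tau|$. Both $w$ and $\nu_1$ have all three, and each property is preserved by sums, convolutions and restrictions.

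Each is also preserved by $\theta\mapsto\sum_n\theta^{*n}$ when $\theta\ge0$ and $\|\theta\|<1$. For the first two, use

$$\theta^{*n}\{|\tau|>t\}\le n\|\theta\|^{n-1}\theta\{|\tau|>t/n\},$$

$$\int|\tau|^\beta d\theta^{*n}\le n^{\beta+1}\|\theta\|^{n-1}\int|\tau|^\beta d\theta .$$

For the third, choose $c>0$ so small that $\int e^{c|\tau|}d\theta<1$. These are the only operations used to construct $\kappa$. ∎

**Corollary 1.** *Under the conditions of Theorem 1 there is a majorant depending only on $g$, $C$ and $\varepsilon$, and*

$$\|y\|_p\le C\|\kappa\|\,\|r\|_p\qquad(1\le p\le\infty).$$

*In particular, Conjecture 2a of [6] is true.*

*Proof.* Combine Theorem 2 with (5). Taking $p=2$ and $p=\infty$ shows that $r\in\mathcal L_2\cap\mathcal L_\infty$ implies $y\in\mathcal L_2\cap\mathcal L_\infty$, which is the conjecture. ∎

**Remark 1.** A majorant also limits rare excursions caused by noise. Let $u$ and $r$ be jointly measurable random processes satisfying (4), and let $\psi\ge0$ be convex and nondecreasing. Jensen's inequality gives, for almost every $t$,

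$$\mathbb E\,\psi\big(|u(t)|/\|\kappa\|\big)\le\sup_{\tau\ge0}\mathbb E\,\psi(|r(\tau)|).$$

Thus uniformly sub-Gaussian inputs give uniformly sub-Gaussian outputs, without any assumption of independence or stationarity.

**Remark 2.** Even for linear loops, $\|\kappa\|$ cannot be bounded using only $\|g\|$, $C$ and the $\mathcal L_2$ gain [11]. The splitting (6) uses the absence of a singular continuous part in $g$. Some such restriction is to be expected, since Wiener's lemma fails for general measures [18].

## IV. Power analysis

Theorem 2 of [6] bounds the power gain by the $\mathcal L_2$ gain. Property (3) gives a converse.

**Theorem 3.** *Consider a well-posed Lurye system with $\phi\in\Phi_C$ time-invariant or periodic, and let $h\ge0$. Then $\|y\|_2\le h\|r\|_2$ for all $r\in\mathcal L_2$ if and only if $\|y\|_P\le h\|r\|_P$ for all $r\in\mathcal P$. Such an $h$ exists if and only if there is a majorant.*

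*Proof.* The forward implication is [6, Theorem 2]. Assume the power bound. For $L>0$, write $g=g_{\le}+g_{>}$ for the restrictions of $g$ to $[0,L]$ and $(L,\infty)$.

Let $v\in\mathcal L_2$ be supported in $[0,H]$. Choose a period $D>H+L$ of $\phi$, and put $V=\sum_{i\ge0}v(\cdot-iD)$. Both $\phi(V)$ and $V+g_\le*\phi(V)$ are sums of disjoint translates. Hence $\sqrt D\,\|\phi(V)\|_P=\|\phi(v)\|_2$, and

$$\sqrt D\,\|F(V)\|_P\le\|v+g_\le*\phi(v)\|_2+\|g_>\|\|\phi(v)\|_2 .$$

Apply the power bound to $V$ and let $L\to\infty$. This gives

$$\|\phi(v)\|_2\le h\|F(v)\|_2.\tag{15}$$

Now let $r\in\mathcal L_2$ have response $y\ne0$, and take $v=u_H$. The signal $F(v)$ equals $r$ up to time $H$ and equals $g*y_H$ afterwards. So (15) gives

$$\|y_H\|_2\le h\big(\|r\|_2+\|g\|\|y_H-y_{H-L}\|_2+\|g_>\|\|y_H\|_2\big).\tag{16}$$

For fixed $L$, the ratio $\|y_H-y_{H-L}\|_2/\|y_H\|_2$ tends to zero along some sequence $H\to\infty$. Otherwise $\|y_H\|_2$ would grow exponentially, contradicting $y\in\mathcal P$.

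Take $L$ so large that $h\|g_>\|<1$. Along this sequence, (16) gives $(1-h\|g_>\|)\|y\|_2\le h\|r\|_2$. Now let $L\to\infty$.

The last assertion follows from Theorem 2, since $u=r-g*y$ and $|y|\le C|u|$. ∎

## V. Bias signal analysis

In this section and the next, the system is well-posed and $\phi$ is time-invariant, with $Q$ slope-restricted on $[0,k]$ and $k<\infty$.

A *periodic reference* is a locally square-integrable $T$-periodic function $u^*$ on $\mathbb R$, together with $y^*=Q(u^*)$ and $r^*=u^*+g*y^*$. Constant references are included. One majorant serves for all references.

**Lemma 3.** *Let $M\in\mathcal M$ be suitable for $1/k+G$. There is a $\kappa\in\mathcal S_+$, with the decay properties of Theorem 2, such that every solution and every constant reference satisfy*

$$|u-u^*|\le\kappa*|r-r^*|\quad\text{on }\mathbb R.\tag{17}$$

*If $M\in\mathcal A_T$, then (17) holds for every $T$-periodic reference.*

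*Proof.* Following [6], use the deviation nonlinearity

$$N^*(t,x)=Q(x+u^*(t))-Q(u^*(t)).$$

It is slope-restricted on $[0,k]$ and $T$-periodic. If $u^*$ is constant, it is time-invariant and $T$ is arbitrary. Its loop is well-posed, being a translate of the original loop in $\mathcal L_{2e}$. Corollary 1 with $C=k$ gives a majorant $\kappa$ independent of $u^*$.

By periodicity we may start this loop at time $-nT$. From that time, $u-u^*$ is its solution for the input $r-r^*+g*(y^*1_{(-\infty,-nT)})$. Hence on $[-nT,\infty)$,

$$|u-u^*|\le\kappa*|r-r^*|+\kappa*|g|*\big(|y^*|1_{(-\infty,-nT)}\big).$$

The function $\kappa*|g|*|y^*|$ is integrable over a period, and so is finite almost everywhere. By dominated convergence the last term tends to zero as $n\to\infty$. ∎

Since $M(0)>0$, suitability implies $G(0)>-1/k$. The map $x\mapsto x+G(0)Q(x)$ therefore has a Lipschitz inverse $U$. This is the steady-state map from $r$ to $u$.

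**Theorem 4.** *Consider a well-posed Lurye system with a time-invariant nonlinearity slope-restricted on $[0,k]$, $k<\infty$. Suppose $M\in\mathcal M$ is suitable for $1/k+G$. Then there is a $\kappa\in\mathcal S_+$ such that every solution satisfies*

$$|u(t)-U(r(t))|\le\int_{[0,\infty)}|r(t-\tau)-r(t)|\,d\kappa(\tau).\tag{18}$$

*If $|g|$ has a finite first moment, then $c=\int\tau\,d\kappa$ is finite. In that case, for every locally absolutely continuous $r$ with $r(0)=0$,*

$$\|u-U(r)\|_p\le c\,\|\dot r\|_p\qquad(1\le p\le\infty).$$

*Proof.* Lemma 3 with $r^*=b$ gives

$$|u(t)-U(b)|\le\int|r(t-\tau)-b|\,d\kappa(\tau).$$

Outside one null set this holds for all rational $b$. Both sides are Lipschitz in $b$ when finite, so it holds for all real $b$. Take $b=r(t)$.

For the last statement, use Minkowski's inequality and $\|r(\cdot-\tau)-r\|_p\le\tau\|\dot r\|_p$. ∎

**Remark 3.** Let $(\tilde u,\tilde r)$ be a second solution. Using $b=r(t)$ for both gives

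$$|u(t)-\tilde u(t)|\le(\kappa*|r-\tilde r|)(t)+2\int|r(t-\tau)-r(t)|\,d\kappa(\tau).$$

So any failure of incremental stability is limited by the recent variation of the nominal input.

## VI. Periodic excitation

The Altshuller multipliers are designed for inputs of period exactly $T$. They also give a bound for arbitrary inputs. Write $\Delta f(t)=f(t)-f(t-T)$.

**Theorem 5.** *Consider a well-posed Lurye system with a time-invariant nonlinearity slope-restricted on $[0,k]$, $k<\infty$. Suppose $|g|$ has a finite first moment and $M\in\mathcal A_T$ is suitable for $1/k+G$. Then there is a $\kappa_T\in\mathcal S_+$ such that, for every $r\in\mathcal L_{2e}$,*

$$|\Delta u|\le\kappa_T*|\Delta r| .\tag{19}$$

*Consequently $\|\Delta y\|_p\le k\|\kappa_T\|\|\Delta r\|_p$ for $1\le p\le\infty$, and likewise for the power seminorm.*

*Proof.* We first obtain references for comparison, by a standard continuation argument. At each frequency $2\pi n/T$ the multiplier takes the same value in $(0,1]$. Hence $\operatorname{Re}(1/k+G)\ge\varepsilon$ at these frequencies.

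On $\mathcal L_2(\mathbb R/T\mathbb Z)$, let $F_\lambda(v)=v+\lambda g*Q(v)$ for $0\le\lambda\le1$. Given $v$ and $v'$, put $e=Q(v)-Q(v')$. The slope restriction and Parseval's identity give

$$\langle F_\lambda(v)-F_\lambda(v'),e\rangle\ge\langle e/k+\lambda g*e,e\rangle\ge\min(\varepsilon,1/k)\|e\|_2^2 .$$

It follows that $\|v-v'\|_2\le c\|F_\lambda(v)-F_\lambda(v')\|_2$, with $c$ independent of $\lambda$. Also, $F_\lambda-F_{\lambda'}$ has Lipschitz constant at most $|\lambda-\lambda'|k\|g\|$. The contraction principle therefore carries surjectivity from the identity $F_0$ to $F_1$ in finitely many steps.

Now fix an integer $n\ge0$. Choose the reference whose input $r^*$ agrees with $r$ on $[(n-1)T,nT)$. Put $\tilde\kappa=\kappa+\delta_T*\kappa$, with $\kappa$ from Lemma 3. Since $\Delta u^*=0$,

$$|\Delta u|\le\tilde\kappa*|r-r^*| .$$

For $t\in[nT,(n+1)T)$ and $\tau\ge0$, we claim that

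$$|(r-r^*)(t-\tau)|\le\sum_{0\le i\le\tau/T}|\Delta r(t-\tau+iT)| .$$

If $t-\tau\ge nT$, the left side equals the term $i=0$. Otherwise choose $m\ge0$ with $t-\tau+mT\in[(n-1)T,nT)$. Then $mT<\tau$, and the claim follows by telescoping over $i=1,\dots,m$.

Thus (19) holds on each such interval, with

$$\kappa_T=\sum_{i\ge0}(\delta_{-iT}*\tilde\kappa)\big|_{[0,\infty)} .$$

This measure is independent of $n$ and $r$. Its mass is at most $\int(1+\tau/T)\,d\tilde\kappa$, which is finite by Theorem 2. Finally, $|\Delta y|\le k|\Delta u|$. ∎

For example, let $r(t)=a(t)q(t)$, where $q$ is bounded and $T$-periodic, and $a$ is Lipschitz with $a(0)=0$. Then

$$\|\Delta y\|_\infty\le k\|\kappa_T\|\,T\,\|q\|_\infty\|\dot a\|_\infty .$$

Slow modulation gives a nearly periodic response, however large the amplitude becomes.

## VII. Examples

### A. A plant with no exponential decay

Let $a=0.95$ and

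$$1+G(s)=\frac1{(1-ae^{-\sqrt s})(1-ae^{-s})}.$$

The function $e^{-\sqrt s}$ is the transform of a probability density whose mass on $(t,\infty)$ is

$$E(t)=\operatorname{erf}\big(1/(2\sqrt t)\big)\sim(\pi t)^{-1/2}.$$

Thus $g\in\mathcal S_+$ has an impulse at every positive integer and a tail of order $t^{-1/2}$. Exponential weighting is unavailable. The circle criterion for $k=1$ also fails, since $1/(1+G(j/2))\approx-0.04+0.27j$.

However, $M(s)=1-ae^{-\sqrt s}$ is in $\mathcal M$, and $\operatorname{Re}\{M(1+G)\}\ge1/(1+a)$ on the imaginary axis. Since $g$ has no impulse at zero, the loop is well-posed for every $Q$ slope-restricted on $[0,1]$. By Corollary 1 and Lemma 3, every such loop has finite peak gain, and its step response settles with error $O(t^{-1/2})$.

This rate is attained. For $Q(x)=x$, the unit step response satisfies, for $t>1$,

$$u(t)-(1-a)^2=a\big(E(t)-aE(t-1)\big)\sim a(1-a)(\pi t)^{-1/2}.$$

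### B. Finite peak gain is not sufficient

Let $g=-\delta_1$. Let $Q$ be odd, with $Q(x)=\min\{2,\max\{0,2x-2\}\}$ for $x\ge0$. The loop is $u(t)=r(t)+Q(u(t-1))$.

If $\|r_H\|_\infty\le1$, then $u_H=r_H$. Otherwise $\|u_H\|_\infty\le\|r_H\|_\infty+2\le3\|r_H\|_\infty$. So the $\mathcal L_\infty$ gain is finite. But $r=2\cdot1_{[0,1)}$ gives $u(t)=2$ for all $t\ge0$. Hence $p=\infty$ cannot be admitted in Theorem 2(a).

### C. An OZF multiplier is not sufficient in Theorem 5

Take the discrete-time example of [6] with gain $0.7$:

$$G=0.7\,\frac{2z+0.92}{z(z-0.5)} .$$

Regard it as a continuous-time plant by setting $z=e^s$. According to [6], $M=1-0.91z^{-1}$ is suitable for $1+G$. At $z=j$ we have $G=-1.0752-0.8624j$ exactly.

Let $Q$ be the unit saturation. Let $u$ take, on successive unit intervals, the repeating values

$$1.0752,\qquad2-0.8624,\qquad-1.0752,\qquad2+0.8624 .$$

Then $y$ repeats $1,1,-1,1$. This is $\cos(\pi n/2)$ plus a sequence of period two. The components at frequency $\pi/2$ cancel in $u+g*y$, so $r$ has period two up to an exponentially decaying transient. With $T=2$, we have $\Delta r\in\mathcal L_2$ but $\Delta y\notin\mathcal L_2$.

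## VIII. Conclusion

For plants in $\mathcal S$ and linearly bounded memoryless nonlinearities, finite $\mathcal L_2$ gain is equivalent to pointwise domination by a stable positive filter. The frequency-domain conditions of Theorem 1 therefore already bound peaks and the tails of noise. Since the filter is uniform over the nonlinearities covered by a multiplier, it also gives bounds about moving steady states and for modulated periodic inputs.

The constants in (14) are explicit, but we have not optimised them. We do not know whether $p=1$ can be admitted in Theorem 2(a), or whether the first-moment condition can be removed from Theorem 5.
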